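\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fJ}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}[1]{\mathcal{S}_{x^*}^{#1}}
\newcommand{\fin}{\hfill$\blacktriangle$}

\title{\textbf{A Short Convergence Proof for Derivative-Free Optimization\\ with Non-Commutative Maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Feiling, Zeller and Ebenbauer for derivative-free optimization with non-commutative maps. One period of the algorithm is written as an exact step along a continuous vector field, and a single inequality then yields boundedness and convergence together. The proof needs neither second derivatives nor radial unboundedness of the objective function, and it provides a decay rate.
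\end{abstract}

\section{INTRODUCTION}

When an objective function is accessible only through its values, a descent direction has to be generated from these values. Extremum seeking does this in continuous time by alternating between two vector fields whose Lie bracket is the negative gradient, see, e.g., \cite{durr}. Feiling, Zeller and Ebenbauer \cite{fze} introduced two discrete-time algorithms of this type, composed of Euler and Heun steps, respectively. Their main theorem \cite[Theorem~2]{fze} states that, for small step sizes, both algorithms steer any given ball around the minimizer into any smaller one.

The proof in \cite{fze} computes second-order expansions of the successive iterates, once for each algorithm. It then takes the objective as a Lyapunov function and expands it as well. Decrease, practical invariance and convergence are shown in three stages, which involve four nested balls, two sublevel sets and three bounds on the step size. Feiling, Belabbas and Ebenbauer \cite{fbe} combine the two algorithms into one parametrized family and obtain the expansion for general switching sequences, but refer back to this argument for convergence. Once the expansion is known, one could also turn to the results of Kvaternik \cite{kvaternik} on pseudogradient iterations. There, the squared distance is admitted as a Lyapunov function, an annulus and an inner ball are estimated separately, and the conclusion is drawn from a general stability theorem. Recently, Abdelfattah, Grushkovskaya and Eisa \cite{age} analyzed a related Heun scheme with a quadratic Lyapunov function. They assume at least four derivatives and a quantitative growth condition at the minimizer.

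In this paper, we prove the theorem of \cite{fze} from the chain rule and one compactness argument. No remainder is estimated, no sublevel set appears, and the trajectory is not divided into an approach phase and a trapped phase. The contribution is this shorter route, together with the weaker assumptions and the decay estimate that come with it. The individual tools are known. Treating both algorithms by a weight is taken from \cite{fbe}. Differentiating a scheme with respect to its step size is the usual way to derive Runge--Kutta order conditions \cite{hnw}. Dividing out a small parameter by an integral is Hadamard's lemma, which is applied to commutators of flows in \cite{age}. The use of the squared distance goes back at least to \cite{rm}, and inequality \eqref{eq:diss} below is a dissipativity condition of the kind studied in \cite{hs}.

Section~\ref{sec:idea} recalls the algorithms and explains the argument. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. All proofs are in the appendix, and none of them relies on a cited result.

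\medskip
\noindent\textit{Notation.}
We write $|\cdot|$ for the Euclidean norm, $e_l$ for the $l$-th unit vector, $Dg$ for the Jacobian of $g$, and $\ball{\delta}:=\{x\in\R^n:|x-x^*|\le\delta\}$. The class $C^p$ consists of the functions with continuous derivatives up to order $p$, and $\mathbb{N}_0:=\{0,1,2,\ldots\}$.

\section{MAIN IDEA AND ALGORITHM}\label{sec:idea}

\subsection{Derivative-free Optimization Algorithms}

Let $J:\R^n\to\R$ be the function to be minimized. The algorithms of \cite{fze} use two functions $\fJ_1,\fJ_2:\R^n\to\R$ that are computed from the value of $J$, for instance
\begin{equation}\label{eq:sincos}
\fJ_1=\sin J,\qquad \fJ_2=\cos J.
\end{equation}
These define a $4n$-periodic sequence of vector fields $g_0,g_1,\ldots$, in which each coordinate $l=1,\ldots,n$ receives four consecutive steps:
\begin{equation}\label{eq:switch}
(g_{4l-4},\,g_{4l-3},\,g_{4l-2},\,g_{4l-1})=(\fJ_1e_l,\ \fJ_2e_l,\ -\fJ_1e_l,\ -\fJ_2e_l).
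\end{equation}
For a step size $h>0$ and $\eps=\sqrt h$, the iteration is
\begin{equation}\label{eq:algo}
x_{k+1}=x_k+\eps s_k,\qquad
s_k:=(1-\theta)\,g_k(x_k)+\theta\,g_k\big(x_k+\eps g_k(x_k)\big),
\end{equation}
where $\theta=0$ gives the Euler algorithm and $\theta=\frac12$ the Heun algorithm. With $[\fJ_1,\fJ_2]:=\fJ_1\nabla\fJ_2-\fJ_2\nabla\fJ_1$, set
\begin{equation}\label{eq:F}
F:=[\fJ_1,\fJ_2]-(1-2\theta)\,(\fJ_1\nabla\fJ_1+\fJ_2\nabla\fJ_2).
\end{equation}
For either algorithm, the condition that \cite[Theorem~2]{fze} imposes on $\fJ_1,\fJ_2$ is exactly $F=-\nabla J$.

\subsection{Reduction to Step Size Zero}

The idea is to do all calculations at $\eps=0$, where the iterates do not move. Since opposite steps in \eqref{eq:switch} cancel there, the displacement over one period equals $\eps^2$ times a continuous function of $(\eps,x_0)$. A strict inequality for this function on a compact set therefore has to be checked only at $\eps=0$.

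Strict decrease of a Lyapunov function is not such an inequality, because it fails at the minimizer $x^*$. This is why a neighborhood of $x^*$ usually needs an argument of its own. We ask instead that, over one period, the quantity $|x-x^*|^2-r^2$ becomes at most $1-2ch$ times its previous value, for suitable $r,c>0$. This demands progress outside $\ball{r}$ and permits a small outward motion inside. After division by $h$, the requirement holds strictly at $\eps=0$ on the whole ball of initial conditions, including $x^*$.

\section{MAIN RESULTS}\label{sec:main}

We first describe one period of \eqref{eq:algo} and then turn to convergence.

\begin{assumption}\label{A1}
The functions $J,\fJ_1,\fJ_2$ belong to $C^1$. \fin
\end{assumption}

\begin{lem}\label{lem:period}
Under Assumption~\ref{A1}, there is a continuous map $v:\R\times\R^n\to\R^n$ with $v(0,\cdot)=F$ such that the iterates of \eqref{eq:algo} satisfy
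\begin{equation}\label{eq:period}
x_{4n}=x_0+\eps^2\,v(\eps,x_0)
\end{equation}
for all $\eps\in\R$ and $x_0\in\R^n$. \fin
\end{lem}

Lemma~\ref{lem:period} is proved in Appendix~\ref{apx:period}. With one more derivative, the same calculation recovers the approximation results \cite[Lemmas~1 and~2, Theorem~1]{fze}. They are not needed for convergence, and we derive them in Appendix~\ref{apx:cor} for completeness.

\begin{corollary}\label{cor:approx}
If $J,\fJ_1,\fJ_2\in C^2$, then $x_{k+4n}=x_k+hF(x_k)+\mathcal{O}(h^{3/2})$ as $h\to0$, uniformly for $k\in\mathbb{N}_0$ and $x_k$ in a compact set. For the pair \eqref{eq:sincos}, both algorithms have $F=-\nabla J$. \fin
\end{corollary}

Convergence requires only a sign condition in addition to Assumption~\ref{A1}.

\begin{assumption}\label{A2}
There is a point $x^*\in\R^n$ with $\nabla J(x)^\top(x-x^*)>0$ whenever $x\ne x^*$. \fin
\end{assumption}

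\begin{rem}
Both assumptions follow from those of \cite{fze}, where $J,\fJ_1,\fJ_2$ are moreover twice differentiable and $J$ is radially unbounded. Hence the next theorem contains \cite[Theorem~2]{fze}. \fin
\end{rem}

\begin{theorem}\label{thm:conv}
Consider the Euler or the Heun algorithm \eqref{eq:algo} with $F=-\nabla J$, under Assumptions~\ref{A1} and~\ref{A2}. Given $0<\delta_2<\delta_1$, put $r:=\delta_2/3$ and
\begin{equation}\label{eq:c}
c:=\min_{r\le|x-x^*|\le\delta_1}\frac{\nabla J(x)^\top(x-x^*)}{|x-x^*|^2}>0 .
\end{equation}
Then there is an $h^*>0$ such that, for all $h\in(0,h^*)$, $x_0\in\ball{\delta_1}$ and $k\in\mathbb{N}_0$,
\begin{equation}\label{eq:est}
|x_k-x^*|\le e^{-ch\lfloor k/(4n)\rfloor}\,|x_0-x^*|+2r .
\end{equation}
In particular, $x_k\in\ball{\delta_2}$ for all $k\ge 4n\,\lceil \ln(\delta_1/r)/(ch)\rceil$. \fin
\end{theorem}

Theorem~\ref{thm:conv} is proved in Appendix~\ref{apx:conv}. Two extensions can be read off from that proof.

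\begin{rem}\label{rem:sign}
Only the continuity and the sign of $F$ are used. Thus the identity $F=-\nabla J$ may be replaced by the condition $F(x)^\top(x-x^*)<0$ for $x\ne x^*$, with $-F$ in place of $\nabla J$ in \eqref{eq:c}. \fin
\end{rem}

\begin{rem}
Estimate \eqref{eq:est} expresses semi-global practical asymptotic stability, and this property is uniform in the initial time. Indeed, there are only $4n$ starting phases. By the continuity argument used for \eqref{eq:open}, for small $h$ a run that starts in $\ball{\delta_1-r}$ at any phase stays within distance $r$ of its initial point until the next period begins. From then on, \eqref{eq:est} applies. \fin
\end{rem}

\section{EXAMPLES}\label{sec:ex}

The map $v$ can sometimes be written down. For $n=1$, $\theta=0$ and $(\fJ_1,\fJ_2)=(J,1)$, four steps of \eqref{eq:algo} give
\[
v(\eps,x)=-\frac{J\big(x+\eps(1+J(x))\big)-J(x)}{\eps}\quad(\eps\ne0),\qquad v(0,x)=-(1+J(x))\,\nabla J(x).
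\]
So $v$ is a first-order difference quotient, which shows why one derivative suffices. In any dimension, the Euler algorithm with this pair has $F=-(1+J)\nabla J$. By Remark~\ref{rem:sign}, it is practically convergent under Assumptions~\ref{A1} and~\ref{A2} if $J>-1$, as suggested for $J\ge0$ in \cite[Remark~1]{fze}.

Now take the pair \eqref{eq:sincos}. For the test function $J(x)=(x-2)^2+6$ of \cite{fze}, formula \eqref{eq:c} gives $c=2$, which is the decay rate of the exact gradient flow. The function $J(x)=1-\exp(-|x|^{3/2})$ is bounded and has no second derivative at $x^*=0$. It violates both assumptions of \cite{fze}, but Theorem~\ref{thm:conv} applies to it.

\section{CONCLUSION}\label{sec:concl}

The convergence theorem of \cite{fze} was derived, for both algorithms at once and under weaker assumptions, from the identity \eqref{eq:period} and the inequality \eqref{eq:contr}. The decay rate is explicit. As in \cite{fze}, the bound $h^*$ on the step size is not, and computing it would require a modulus of continuity for $v$.

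\appendix
\section{APPENDIX}

Throughout, $x_k$ and $s_k$ are regarded as functions of $(\eps,x)\in\R\times\R^n$, where $x$ is the initial point. They are compositions of $C^1$ maps and hence $C^1$. At $\eps=0$ we have $x_k=x$ and $s_k=g_k(x)$.

\subsection{Proof of Lemma~\ref{lem:period}}\label{apx:period}

By \eqref{eq:switch}, the sum $S:=s_0+\dots+s_{4n-1}$ vanishes at $\eps=0$. Therefore
\begin{equation}\label{eq:v}
x_{4n}-x=\eps S(\eps,x)=\eps^2v(\eps,x),\qquad v(\eps,x):=\int_0^1(\partial_\eps S)(t\eps,x)\,dt,
\end{equation}
and $v$ is continuous. It remains to compute $v(0,x)=s_0'+\dots+s_{4n-1}'$, where a prime denotes $\partial_\eps$ at $\eps=0$. With all fields evaluated at $x$, the chain rule applied to \eqref{eq:algo} gives
\begin{equation}\label{eq:chain}
x_{k+1}'=x_k'+g_k,\qquad s_k'=Dg_k\,(x_k'+\theta g_k).
\end{equation}
Hence two opposite steps, $g_{k+2}=-g_k$, contribute
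\[
s_k'+s_{k+2}'=Dg_k\,(x_k'-x_{k+2}'+2\theta g_k)=-Dg_k\,\big(g_{k+1}+(1-2\theta)g_k\big).
\]
The steps in coordinate $l$ use the fields $a,b,-a,-b$ with $a=\fJ_1e_l$ and $b=\fJ_2e_l$. They form two such pairs and contribute
\[
-Da\,\big(b+(1-2\theta)a\big)-Db\,\big({-a}+(1-2\theta)b\big).
\]
Since $D(\fJ_ie_l)\,\fJ_je_l=\fJ_j\,(\partial_l\fJ_i)\,e_l$, this equals $(e_l^\top F)\,e_l$ by \eqref{eq:F}. Summing over $l$ yields $v(0,x)=F(x)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}\label{apx:conv}

Translate so that $x^*=0$, and let $B:=\ball{\delta_1}$. The number $c$ is the minimum of a positive continuous function on a compact set, so $c>0$. We have
\begin{equation}\label{eq:diss}
x^\top\nabla J(x)>c\,(|x|^2-r^2)\qquad\text{for all }x\in B.
\end{equation}
For $|x|\ge r$ this follows from \eqref{eq:c}, and for $|x|<r$ the left side is nonnegative and the right side negative. Since $v(0,\cdot)=-\nabla J$, the inequalities
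\begin{equation}\label{eq:open}
2x^\top v+\eps^2|v|^2<2c\,(r^2-|x|^2),\qquad
2c\eps^2<1,\qquad
\max_{0\le i<4n}|x_i(\eps,x)-x|<r,
\end{equation}
with $v=v(\eps,x)$, hold on the compact set $\{0\}\times B$. They define an open set of pairs $(\eps,x)$, so they hold on $[0,\sqrt{h^*}]\times B$ for some $h^*>0$.

Fix $h=\eps^2\in(0,h^*)$. By Lemma~\ref{lem:period}, each period applies the map $T(x):=x+hv(\eps,x)$. Expanding $|T(x)|^2$ and using the first inequality in \eqref{eq:open} gives
\begin{equation}\label{eq:contr}
|T(x)|^2-r^2\le(1-2ch)\,(|x|^2-r^2)\qquad\text{for all }x\in B.
\end{equation}
As $0<1-2ch<1$, the right side is at most $\delta_1^2-r^2$. So $T$ maps $B$ into itself, and \eqref{eq:contr} can be iterated:
\[
|x_{4nj}|^2\le(1-2ch)^j|x_0|^2+r^2\le\big(e^{-chj}|x_0|+r\big)^2\qquad\text{for all }j\in\mathbb{N}_0 .
\]
For $j=\lfloor k/(4n)\rfloor$, the last inequality in \eqref{eq:open}, applied at $x=x_{4nj}\in B$, gives $|x_k-x_{4nj}|<r$. This proves \eqref{eq:est}. Its right side is at most $3r=\delta_2$ as soon as $chj\ge\ln(\delta_1/r)$. \hfill$\square$

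\subsection{Proof of Corollary~\ref{cor:approx}}\label{apx:cor}

Lemma~\ref{lem:period} also holds for the $4n$ steps that follow any starting index $m$, with a map $v$ that depends on $m\bmod 4n$. Indeed, the $g_k$ sum to zero over any $4n$ consecutive indices, so \eqref{eq:v} carries over and $p_k:=\sum_{i<k}g_i$ is $4n$-periodic. Starting from $x_m=x$ changes $x_k'$ in \eqref{eq:chain} from $p_k$ to $p_k-p_m$. This does not change the sum of the $s_k'$ over a period, because the $Dg_k$ also sum to zero.

For $C^2$ data, $S$ is $C^2$ and $v$ is $C^1$. Hence $v(\eps,x)=F(x)+\mathcal{O}(\eps)$ uniformly on compact sets, which is the first claim. For the pair \eqref{eq:sincos}, we have $[\fJ_1,\fJ_2]=-(\sin^2J+\cos^2J)\nabla J=-\nabla J$ and $\fJ_1\nabla\fJ_1+\fJ_2\nabla\fJ_2=0$, which gives the second. \hfill$\square$

\end{document}
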